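# Sharp Generalization and Benign Overfitting Guarantees of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Benign overfitting in linear models can be explained by an optimistic rate: the root test error exceeds the root training error by at most the norm of the predictor times $\sqrt{\operatorname{tr}\Sigma/n}$. The explanation needs the leading constant to be exactly one, and this has been established for predictors that see the input through a single linear function. In this paper, we prove the optimistic rate with constant one for ReLU networks of arbitrary depth and width, on data consisting of a sub-Gaussian signal and Gaussian nuisance features with covariance $\Sigma$. We deduce that the interpolating network of least weight norm attains the Bayes risk, for an arbitrary nonlinear regression function, when the nuisance spectrum is sufficiently spread out. With $\gamma n$ isotropic nuisance features, its limiting excess risk is at most $\sigma^2/(\gamma-1)$, where $\sigma^2$ is the noise variance. We prove a lower bound that matches this to leading order as $\gamma\to\infty$.

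## 1. Introduction

Deep networks can fit noisy labels exactly and still predict well. This phenomenon, called *benign overfitting*, is well understood in linear regression [1]. One explanation [2, 3, 4, 5] rests on a uniform bound, called an *optimistic rate*, of the form
$$
\sqrt{R(w)}\le(1+o(1))\Big(\sqrt{\widehat R(w)}+\|w\|\sqrt{\operatorname{tr}\Sigma/n}\Big).\tag{1}
$$
Here $R$ and $\widehat R$ are the population and empirical risks, and $\Sigma$ is the covariance of the Gaussian features that remain after a low-dimensional part is removed. When these features are spread out, interpolating noise of variance $\sigma^2$ costs a norm of about $\sigma\sqrt{n/\operatorname{tr}\Sigma}$, so (1) returns the Bayes risk $\sigma^2$. With any larger leading constant, the argument would not give consistency.

Whether this theory extends to the networks that motivated it has remained open. The proof of (1) uses Gordon's inequality [18], which concerns a Gaussian matrix applied to one vector. A network applies the data matrix to an unbounded number of vectors, and the covariance comparison behind Gordon's inequality fails already for two. General-purpose bounds [6, 7, 8] do apply to networks, but they lose numerical constants as well as factors that grow with the depth and the sample size.

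We resolve this question. Our contributions are the following.

- We prove the analogue of (1), with leading constant one, for ReLU networks of every depth and width. The norm is the product of the Frobenius norms of the layers (Theorem 3.2).
- We analyze the interpolating network that minimizes the sum of squared weights over all layers.
  - Its risk is asymptotically at most $\sigma^2/(1-q)$, where $q$ is the share of $\operatorname{tr}\Sigma$ carried by the top $n$ eigenvalues. In particular, it is consistent when $q=0$ (Theorem 4.2).
  - With $\gamma n$ isotropic nuisance features, our uniform bound is attained for every $\gamma>1$. For independent label noise, the limiting excess risk of the minimum-norm network is $(1+o(1))\sigma^2/\gamma$ as $\gamma\to\infty$ (Theorem 4.3).

### Literature Review

Sharp uniform convergence for linear interpolants was obtained in [2, 3] and extended to general losses in [4, 5]. The results of Zhou, Dai, Koehler and Srebro [5] also cover a single ReLU unit and two-layer networks whose hidden units share one weight vector. Montanari and Zhou [9] bound the Wasserstein distance between the empirical and population laws of $m$-dimensional projections of Gaussian data. Their constant is sharp for $m=1$ and unspecified for fixed $m>1$.

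For nonlinear networks with trained features, benign overfitting has mostly been proved for two-layer classifiers on nearly orthogonal data [10, 11, 12]. Other results concern deep linear networks [14] or the kernel regime [15]. Tempered overfitting has been studied for univariate minimum-norm ReLU networks [13] and for deep threshold networks with binary weights [16]. We are not aware of an earlier consistency theorem for minimum-norm deep ReLU networks in noisy regression.

Our proof uses Maurey's sampling argument [23] and several ideas from spin glass theory. Gaussian interpolation of free energies and the replica identities we need are due to Guerra [19] and Ghirlanda and Guerra [20]. Panchenko [21] showed that such identities force matrix-valued overlaps to be symmetric; we give a short proof of this fact using only polynomials of degree two. Deriving the identities at the maximizer of a penalized free energy is an idea from Mourrat [22].

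## 2. Background

We begin with the predictors and the losses.

**Definition 2.1 (ReLU Network).** A network of depth $L\ge2$ is a real-valued function
$$f(x)=W_L\big(W_{L-1}\cdots(W_1x)_+\cdots\big)_+$$
together with its weight matrices. Its norm is $\|f\|=\prod_{l=1}^L\|W_l\|_F$. We write $\mathcal F_L(B)$ for the class of depth-$L$ networks of all widths with $\|f\|\le B$. Biases are obtained by including a constant coordinate in $x$.

**Definition 2.2 (Square-Root Lipschitz Loss [5]).** A loss $\ell(t,y)\ge0$ is square-root Lipschitz if $t\mapsto\sqrt{\ell(t,y)}$ is $1$-Lipschitz for every $y$.

Examples are the square loss $(t-y)^2$ and, for $y=\pm1$, the squared hinge loss $(1-yt)_+^2$.

**Remark 2.3 (Connection with Weight Decay).** Rescaling the layers without changing the function, the least value of $\sum_l\|W_l\|_F^2$ is $L\|f\|^{2/L}$. Hence minimizing the sum of squared weights is the same as minimizing $\|f\|$. Placing two balanced networks side by side realizes their sum with
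$$\|f+g\|^{2/L}\le\|f\|^{2/L}+\|g\|^{2/L}.\tag{2}$$
A single unit $\pm(w^\top x)_+$ is a depth-$L$ network of norm $\|w\|$.

**Notations.** For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $A\bullet B=\operatorname{tr}(A^\top B)$. Given i.i.d. samples $(x_i,y_i)_{i\le n}$, let $R(f)=\mathbb E\,\ell(f(x),y)$ and $\widehat R(f)=\frac1n\sum_i\ell(f(x_i),y_i)$. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The matrix $U$ has $n$ i.i.d. $\mathcal N(0,\Sigma)$ rows $u_i$, and
$$\tau=\sqrt{\operatorname{tr}\Sigma/n},\qquad\rho=\|\Sigma\|^{1/2}.$$
By the Chevet–Gordon inequality [18] and Gaussian concentration,
$$\|U\|\le\sqrt n\,(\tau+2\rho)\quad\text{with probability at least }1-e^{-n/2}.\tag{3}$$

## 3. Generalization Guarantees

We place the following assumption on the data.

**Assumption 3.1.** The input is $x=s+u\in\mathbb R^d$, where $u\sim\mathcal N(0,\Sigma)$ is independent of $(s,y)$ and $\Sigma\ne0$. The loss is square-root Lipschitz. For some $A,M>0$, we have $\mathbb E e^{\|s\|^2/A^2}\le2$ and $\mathbb E e^{\ell(0,y)/M^2}\le2$.

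The dependence between $s$ and $y$ is arbitrary. The assumption covers Gaussian mixtures with a common covariance. It also covers Gaussian multi-index models, with $s$ the conditional mean of $x$ given the indices.

**Theorem 3.2 (Optimistic Rate for Deep Networks).** *There is a universal constant $C$, and for each $\varepsilon\in(0,1)$ an integer $n_0(\varepsilon)$, such that the following holds under Assumption 3.1 for all $n\ge n_0(\varepsilon)$, $L\ge2$ and $B>0$. With probability at least $1-3/n$, every $f\in\mathcal F_L(B)$ satisfies*
$$
\sqrt{R(f)}\le\sqrt{\widehat R(f)}+B\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\varepsilon B(\tau+\rho)+C\sqrt L\,\big(B(A+\rho)+M\big)\frac{\log^3n}{\sqrt n}.
$$

The proof is in Appendix B. The widths and the dimension do not appear, and the depth enters only the last term. For fixed $L$, the remainder terms proportional to $B$ are of lower order than $B\tau$ when $\rho=O(\tau)$ and $A^2\log^6n=o(\operatorname{tr}\Sigma)$. For isotropic nuisance features, $\rho=O(\tau)$ says that their number is at least a constant multiple of $n$.

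**Remark 3.3 (Comparison with Other Bounds).** Combining [6] and [7] gives a bound of the same shape with $C\sqrt L\log^2n$ in place of the constant one (Lemma B.3). One can also discard $u$ and pay for it through the operator norm of $U$, in the spirit of near-orthogonality arguments [2, 17]. This gives a leading term of about $B(\tau+2\rho)$. It suffices for consistency when $\rho=o(\tau)$. With $\gamma n$ isotropic nuisance features, however, it bounds the excess risk only by $O(\gamma^{-1/2})$, while the true order is $\gamma^{-1}$.

The main tool is a substitute for Gordon's inequality that allows several directions.

**Theorem 3.4 (Gaussian Comparison).** *Fix $m\ge1$ and $\varepsilon>0$, and let $n\ge n_0(m,\varepsilon)$. For $\theta$ in a countable set, let $P_\theta\in\mathbb R^{d\times m}$ satisfy $\|P_\theta\|_F\le1$, and put $Q_\theta=P_\theta^\top\Sigma P_\theta$. Let $F_\theta:\mathbb R^{n\times m}\to\mathbb R$ be $1$-Lipschitz in the Frobenius norm, with $\sup_\theta F_\theta(0)<\infty$. If $G\in\mathbb R^{n\times m}$ is standard Gaussian and independent of $U$, then with probability at least $1-1/n$,*
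$$
\sup_\theta F_\theta(UP_\theta)\le\sup_\theta F_\theta(GQ_\theta^{1/2})+\sqrt n\,\big(\tau+\varepsilon(\tau+\rho)\big).
$$

The proof is in Appendix A.

*Proof Sketch of Theorem 3.2.* We sample $m=O(\varepsilon^{-2})$ first-layer units to approximate the effect of $u$ on the second layer, and keep the effect of $s$ exact. The resulting predictor is $B$-Lipschitz in an $m$-dimensional projection of $u$. Theorem 3.4 replaces all such projections by linear images of one $m$-dimensional Gaussian sample, at a cost of $B\tau$. What remains is a network whose input no longer contains $u$, and there a bound with a poor constant is enough. $\square$

## 4. Minimum-Norm Interpolation

In this section the loss is the square loss and the depth $L\ge2$ is fixed. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, which now depends on $n$.

**Assumption 4.1.** The input is $x=(z,u)\in\mathbb R^k\times\mathbb R^p$. The pair $(z,y)$ has a fixed law, $\|z\|$ and $y$ are sub-Gaussian, and the first coordinate of $z$ equals $1$. The vector $u\sim\mathcal N(0,\Sigma)$ is independent of $(z,y)$. As $n\to\infty$,
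$$
\log^6n\ll\operatorname{tr}\Sigma\ll n,\qquad\|\Sigma\|=O\Big(\frac{\operatorname{tr}\Sigma}{n}\Big),\qquad q:=\limsup_n\frac{\lambda_1+\dots+\lambda_n}{\operatorname{tr}\Sigma}<1.
$$

This is a nonlinear version of the junk-features model of [2]. Write $f^*(z)=\mathbb E[y\mid z]$ and $\xi=y-f^*(z)$. The Bayes risk is $\sigma^2=\mathbb E\xi^2$.

For each $n$, fix an architecture of depth $L$ whose hidden widths all tend to infinity with $n$; unrestricted widths are allowed. A *minimum-norm interpolant* $\widehat f$ is a network in this architecture with $\widehat R(\widehat f)=0$ whose norm is within a factor $1+o(1)$ of the infimum over such networks.

### 4.1 Benign Overfitting

**Theorem 4.2 (Risk of Minimum-Norm Networks).** *Under Assumption 4.1, interpolating networks exist with probability tending to one, and every minimum-norm interpolant satisfies*
$$R(\widehat f)\le\frac{\sigma^2}{1-q}+o_P(1).$$
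*In particular, if $q=0$, then $\|\widehat f-f^*\|_{L^2}\to0$ in probability.*

The proof is in Appendix C. No smoothness of $f^*$ is required, and the noise may depend on $z$. By Cauchy–Schwarz, $q=0$ whenever $(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)\gg n$. This is the effective rank condition that appears in linear regression [1].

### 4.2 Sharpness

**Theorem 4.3 (Matching Lower Bounds).** *Suppose that Assumption 4.1 holds, that $\Sigma$ is a multiple of $I_p$, and that $p/n\to\gamma\in(1,\infty]$, so that $q=1/\gamma$.*

(I) *(Worst Interpolant) For every $b>\sigma/\sqrt{1-q}$,*
$$\sup\big\{R(f):f\in\mathcal F_L(b/\tau),\ \widehat R(f)=0\big\}\to b^2\quad\text{in probability.}$$

(II) *(Minimum-Norm Interpolant) Suppose also that $\gamma<\infty$, that $\sigma>0$, and that $\xi$ is independent of $z$. Then*
$$\frac{\sigma^2-\delta(\gamma)}{\gamma}-o_P(1)\le R(\widehat f)-\sigma^2\le\frac{\sigma^2}{\gamma-1}+o_P(1),$$
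*where the function $\delta$ depends only on $L$ and the law of $(z,y)$, and $\delta(\gamma)\to0$ as $\gamma\to\infty$.*

The two parts are proved in Appendices C and D. Part (I) shows that the constant one in Theorem 3.2 cannot be lowered at any depth. Part (II) shows that for large finite $\gamma$, the minimum-norm network is inconsistent. To leading order, its excess risk equals the variance term $\sigma^2n/p$ of linear regression.

## 5. Concluding Remarks

We proved the optimistic rate with constant one for deep ReLU networks, and used it to show that minimum-norm networks overfit benignly. The uniform bound applies to the output of any training method. The interpolation results concern near-global minimizers of the norm, and we do not claim that gradient descent finds them. It remains to determine the exact risk at each finite $\gamma$, and to extend Theorem 3.2 to non-Gaussian nuisance features.

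## A. Proof of Theorem 3.4

We first treat finitely many matrices with a common Gram matrix.

**Proposition A.1.** *Fix $m\ge1$, $D\ge1$ and $\varepsilon\in(0,1)$, and let $n\ge n_0(m,D,\varepsilon)$. Let $|\Theta|\le e^{Dn}$. For $\theta\in\Theta$, let $F_\theta:\mathbb R^{n\times m}\to\mathbb R$ be $1$-Lipschitz, and let $P_\theta\in\mathbb R^{d\times m}$ satisfy $P_\theta^\top P_\theta=Q$, where $\|Q\|\le2$. Let $X\in\mathbb R^{n\times d}$, $G\in\mathbb R^{n\times m}$ and $H\in\mathbb R^{d\times m}$ be independent standard Gaussian matrices, and put*
$$w=\sup_{\Gamma\succeq0,\ \operatorname{tr}\Gamma=1}\mathbb E\max_\theta\,(H\Gamma^{1/2})\bullet P_\theta.$$
*Then*
$$\mathbb E\max_\theta F_\theta(XP_\theta)\le\mathbb E\max_\theta F_\theta(GQ^{1/2})+w+6\varepsilon\sqrt n.$$

*Proof.* Throughout, the constants $C$ and the $o(1)$ terms depend only on $(m,D,\varepsilon)$. After convolution with a narrow Gaussian, we may assume that each $F_\theta$ is smooth with bounded second derivatives.

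**Step 1: A penalized free energy.** Let $\Phi_\theta$ be the block-diagonal matrix with blocks $P_\theta$ and $P_\theta\otimes P_\theta$. It has $\bar m=m+m^2$ columns, $\|\Phi_\theta\|\le2$, and $\Phi_\theta^\top\Phi_\theta$ does not depend on $\theta$. Let $J$ be an independent standard Gaussian matrix of the same shape. For $t\in[0,1]$, $\Gamma\succeq0$ and $S\in\mathbb R^{\bar m\times\bar m}$, define
$$
\mathcal E_\theta=F_\theta\big(\sqrt t\,XP_\theta+\sqrt{1-t}\,GQ^{1/2}\big)+(H\Gamma^{1/2})\bullet P_\theta+(JS)\bullet\Phi_\theta .
$$
With $\beta=D/\varepsilon$, let
$$\varphi(t,\Gamma,S)=\frac1{\beta n}\log\sum_\theta e^{\beta\sqrt n\,\mathcal E_\theta},\qquad\bar\varphi=\mathbb E\varphi.$$
Then $0\le\varphi-n^{-1/2}\max_\theta\mathcal E_\theta\le\varepsilon$, and
$$\bar\varphi(t,\Gamma,S)\le\bar\varphi(t,0,S)+w\sqrt{\operatorname{tr}\Gamma/n}.\tag{4}$$
The variable $(JS)\bullet\Phi_\theta$ has variance at most $4\|S\|_F^2$. The Gaussian maximal inequality therefore shows that $\bar\varphi$ is $K$-Lipschitz in $S$, with $K=\sqrt{8D}$.

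Set $a=\max\{w/(2\sqrt n),\varepsilon\}$, $\eta=\varepsilon/(K\sqrt{\bar m})$ and $\kappa=K/\eta$, and define
$$v(t)=\max_{\Gamma\succeq0,\,S}\big\{\bar\varphi(t,\Gamma,S)-a\operatorname{tr}\Gamma-\kappa\|S-\eta I\|_F^2\big\}.$$
The maximum is attained by coercivity. At any maximizer, comparison with $\Gamma=0$ through (4) and stationarity in $S$ give
$$\operatorname{tr}\Gamma\le4,\qquad\|S-\eta I\|_F\le\eta/2.\tag{5}$$
In particular, $\|S^{-1}\|\le2/\eta$ and $K\|S\|_F\le2\varepsilon$. Evaluating at $(0,\eta I)$ for $t=1$, and using (4) for $t=0$, we get
$$
v(1)\ge\frac{\mathbb E\max_\theta F_\theta(XP_\theta)}{\sqrt n}-\varepsilon,\qquad
v(0)\le\frac{\mathbb E\max_\theta F_\theta(GQ^{1/2})}{\sqrt n}+\frac{w^2}{4an}+3\varepsilon .
$$
Since $a+w^2/(4an)\le w/\sqrt n+\varepsilon$, it suffices to prove that $v(1)-v(0)\le a+o(1)$.

Let $\langle\cdot\rangle$ denote the average over independent draws $\theta_1,\theta_2,\dots$ from the Gibbs measure with weights proportional to $e^{\beta\sqrt n\mathcal E_\theta}$. Write $Q_{jl}=P_{\theta_j}^\top P_{\theta_l}$. Let $V_j$ be the gradient of $F_{\theta_j}$ at its argument in $\mathcal E_{\theta_j}$, so that $\|V_j\|_F\le1$. Gaussian integration by parts gives
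$$\partial_t\bar\varphi=\frac\beta2\,\mathbb E\big\langle(V_1^\top V_2)\bullet(Q-Q_{12})\big\rangle.\tag{6}$$
The terms involving a single draw cancel because $P_\theta^\top P_\theta=Q$.

The right side of (6) is continuous in $(t,\Gamma,S)$, and all maximizers lie in the compact set (5). By Danskin's theorem, it is enough to show that $\partial_t\bar\varphi\le a+o(1)$ at every maximizer. Fix $t$ and a maximizer $(\Gamma,S)$.

**Step 2: Replica identities.** Let $N_\theta=J^\top\Phi_\theta$, and fix an entry $(j,l)$. Let $\varphi(\zeta)$ be the value of $\varphi$ when $\zeta$ is added to $S_{jl}$. This function is convex, $\varphi'(0)=n^{-1/2}\langle N_{jl}\rangle$, and $\varphi''(0)$ is $\beta$ times the Gibbs variance of $N_{jl}$. Maximality gives
$$\bar\varphi(\zeta)\le\bar\varphi(0)+\zeta\bar\varphi'(0)+\kappa\zeta^2.\tag{7}$$
Hence the expected Gibbs variance of $N_{jl}$ is at most $2\kappa/\beta$.

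For $|\zeta|\le1$, (5) shows that $\varphi(\zeta)$ is a $Cn^{-1/2}$-Lipschitz function of $(X,G,H,J)$. Thus $\mathbb E|\varphi(\zeta)-\bar\varphi(\zeta)|\le Cn^{-1/2}$. For $0<\zeta\le1$, convexity places $\varphi'(0)$ between $(\varphi(0)-\varphi(-\zeta))/\zeta$ and $(\varphi(\zeta)-\varphi(0))/\zeta$. Together with (7), this gives
$$\mathbb E|\varphi'(0)-\bar\varphi'(0)|\le\kappa\zeta+\frac{C}{\zeta\sqrt n}.$$
Taking $\zeta=n^{-1/4}$ and adding the Gibbs fluctuation yields
$$\mathbb E\big\langle\|N_\theta-\mathbb E\langle N_\theta\rangle\|_F\big\rangle\le Cn^{1/4}.\tag{8}$$

Let $r\in\{1,2\}$, and let $h$ be a function of $(\theta_1,\dots,\theta_r,X,G)$ with $|h|\le C$. Integration by parts in $J$ gives
$$
\mathbb E\langle hN_{\theta_1}\rangle=\beta\sqrt n\,S\;\mathbb E\Big\langle h\Big(\sum_{l=1}^r\Phi_{\theta_l}^\top\Phi_{\theta_1}-r\,\Phi_{\theta_{r+1}}^\top\Phi_{\theta_1}\Big)\Big\rangle .
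$$
Subtract $\mathbb E\langle h\rangle$ times the same identity with $h=1$ and $r=1$. The constant term $\Phi_{\theta_1}^\top\Phi_{\theta_1}$ cancels, and the left side becomes $O(n^{1/4})$ by (8). Now multiply by $(\beta\sqrt nS)^{-1}$. The entries of $\Phi_{\theta_l}^\top\Phi_{\theta_1}$ include all entries of $Q_{1l}$ and all products of two such entries. Hence, for every polynomial $\psi$ of degree at most two with bounded coefficients,
$$
r\,\mathbb E\langle h\,\psi(Q_{1,r+1})\rangle=\mathbb E\langle h\rangle\,\mathbb E\langle\psi(Q_{12})\rangle+\sum_{l=2}^r\mathbb E\langle h\,\psi(Q_{1l})\rangle+o(1).\tag{9}
$$

**Step 3: The overlap is nearly symmetric.** Let $\alpha_{12}=\alpha(\theta_1,\theta_2)$ be a fixed entry of $Q_{12}-Q_{12}^\top$. This kernel is antisymmetric and bounded by $4$. Let $\bar\alpha_1$ be its Gibbs average over $\theta_2$, so that $\langle\bar\alpha_1\rangle=0$. Put $\alpha^\circ_{12}=\alpha_{12}-\bar\alpha_1+\bar\alpha_2$, which averages to zero in each variable. Then
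$$\langle\alpha_{12}\alpha_{13}\rangle=\langle\bar\alpha_1^2\rangle,\qquad\langle\alpha_{12}^2\rangle=2\langle\bar\alpha_1^2\rangle+\langle(\alpha_{12}^\circ)^2\rangle.$$
Apply (9) with $r=2$ and $h=\psi(Q_{12})=\alpha_{12}$. It reads $2\mathbb E\langle\alpha_{12}\alpha_{13}\rangle=\mathbb E\langle\alpha_{12}^2\rangle+o(1)$, so $\mathbb E\langle(\alpha^\circ_{12})^2\rangle=o(1)$.

Next, apply (9) with $r=2$ and $h=\psi(Q_{12})=\alpha_{12}^2$:
$$\big(\mathbb E\langle\alpha_{12}^2\rangle\big)^2=\mathbb E\big\langle2\alpha_{12}^2\alpha_{13}^2-\alpha_{12}^4\big\rangle+o(1).$$
On the right we may replace $\alpha_{1l}$ by $\bar\alpha_1-\bar\alpha_l$ at a cost of $o(1)$. After this replacement, both terms have Gibbs average $2\langle\bar\alpha_1^4\rangle+6\langle\bar\alpha_1^2\rangle^2$, and they cancel. Therefore
$$\mathbb E\big\langle\|Q_{12}-Q_{12}^\top\|_F\big\rangle=o(1).\tag{10}$$

**Step 4: The derivative.** The symmetric part of $Q-Q_{12}$ is
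$$T_{12}=\tfrac12(P_{\theta_1}-P_{\theta_2})^\top(P_{\theta_1}-P_{\theta_2})\succeq0.$$
For a unit vector $e$, the right derivative of $\bar\varphi$ in $\Gamma$ along $ee^\top$ is $\frac\beta2e^\top\mathbb E\langle T_{12}\rangle e$. By maximality it is at most $a$, so $\frac\beta2\mathbb E\langle T_{12}\rangle\preceq aI$.

Since $T_{12}\succeq0$, we have $2(V_1^\top V_2)\bullet T_{12}\le(V_1^\top V_1+V_2^\top V_2)\bullet T_{12}$. Combining this with (6) and (10), and then using (9) with $r=1$, gives
$$
\partial_t\bar\varphi\le\frac\beta2\,\mathbb E\big\langle(V_1^\top V_1)\bullet T_{12}\big\rangle+o(1)=\mathbb E\langle V_1^\top V_1\rangle\bullet\frac\beta2\,\mathbb E\langle T_{12}\rangle+o(1)\le a+o(1).
$$
The last step uses $\operatorname{tr}(V_1^\top V_1)\le1$. $\square$

*Proof of Theorem 3.4.* By scaling, assume that $\max\{\tau,\rho\}=1$. Fix $\eta\in(0,1)$. Split $\mathbb R^d$ into the eigenspaces of $\Sigma$ with eigenvalues above $\eta^2$ and those with eigenvalues at most $\eta^2$. Write $\Sigma_j$, $U_j$ and $P_\theta^{(j)}$ for the two parts, and put $t_j=\sqrt{\operatorname{tr}\Sigma_j}\le\sqrt n$. The first part has dimension $d_1\le n/\eta^2$.

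Let $G'$ be an independent copy of $G$. By (3), outside an event of probability $4e^{-n/2}$,
$$\|U_2\|\le t_2+2\eta\sqrt n,\qquad\|U_1\|,\ \|G\|,\ \|G'\|\le3\sqrt n.$$

Take an $\eta$-net inside the Frobenius unit ball of $\mathbb R^{d_1\times m}$, of size at most $e^{Dn}$ with $D=m\eta^{-2}\log(3/\eta)$. Assign each $\theta$ to a net point $P$ within distance $\eta$ of $P_\theta^{(1)}$, and discard the unused points. Let $F_P$ be the supremum of the functions $F_\theta$ assigned to $P$. It is finite and $1$-Lipschitz.

Partition the net into cells on which $P^\top\Sigma_1P$ varies by at most $\eta^2$ in operator norm and $\|P\|_F$ varies by at most $\eta$. The number of cells can be bounded in terms of $m$ and $\eta$ alone.

Fix a cell and a member $P_0$. Let $b\le1$ be the largest value of $\|P\|_F$ on the cell, and define
$$Q=P_0^\top\Sigma_1P_0+\eta^2I,\qquad E_P=(Q-P^\top\Sigma_1P)^{1/2},\qquad\widetilde P=\begin{pmatrix}\Sigma_1^{1/2}P\\E_P\end{pmatrix}.$$
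Then $\widetilde P^\top\widetilde P=Q$, $\|Q\|\le2$ and $\|E_P\|_F\le\eta\sqrt{2m}$. By Cauchy–Schwarz, the quantity $w$ of Proposition A.1 for the family $\{\widetilde P\}$ is at most $bt_1+2m$.

The matrix $X=(U_1\Sigma_1^{-1/2},\,G')$ is standard Gaussian. Both maxima in Proposition A.1 are $\sqrt2$-Lipschitz functions of the Gaussian entries. Hence, for large $n$, with probability at least $1-e^{-cn}$ where $c=c(\eta)>0$,
$$\max_PF_P(X\widetilde P)\le\max_PF_P(GQ^{1/2})+bt_1+\eta\sqrt n,\tag{11}$$
where $P$ ranges over the cell.

Let $\theta$ be assigned to a point $P$ of this cell. Then $\|P_\theta^{(1)}\|_F\ge b-2\eta$, so $\|P_\theta^{(2)}\|_F^2\le1-b^2+4\eta$. Also $\|Q_\theta-Q\|\le5\eta$, so $\|Q_\theta^{1/2}-Q^{1/2}\|\le\sqrt{5\eta}$. It follows that, for a universal constant $C$,
$$
\|UP_\theta-X\widetilde P\|_F\le t_2\sqrt{1-b^2}+C\sqrt{m\eta n},\qquad\|GQ^{1/2}-GQ_\theta^{1/2}\|_F\le C\sqrt{m\eta n}.
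$$
Insert these bounds into (11), and use $bt_1+\sqrt{1-b^2}\,t_2\le\sqrt{\operatorname{tr}\Sigma}$. Choosing $\eta$ small in terms of $m$ and $\varepsilon$, and taking a union bound over the cells, completes the proof. $\square$

## B. Proof of Theorem 3.2

We use two known results. For a function class $\mathcal H$ and independent random signs $\epsilon_i$, let $\mathfrak R(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}|\frac1n\sum_i\epsilon_ih(x_i)|$. In this appendix, $C$ denotes universal constants.

**Theorem B.1 (Rademacher Complexity of Networks [7, Theorem 1]).** *For any points $x_1,\dots,x_n$,*
$$\mathfrak R(\mathcal F_L(B))\le\frac{B(1+\sqrt{2L\log2})}{n}\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$

**Theorem B.2 (Smooth Losses [6, Theorem 1], applied to the loss $h^2$).** *Let $\mathcal H$ consist of functions bounded by $b$, and let $\mathfrak R_n$ be the supremum of $\mathfrak R(\mathcal H)$ over all samples of size $n$. With probability at least $1-1/n$, every $h\in\mathcal H$ satisfies*
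$$\big(\mathbb Eh^2\big)^{1/2}\le\Big(\frac1n\sum_ih(x_i)^2\Big)^{1/2}+C\Big(\mathfrak R_n\log^{3/2}n+b\sqrt{\frac{\log n}{n}}\Big).$$

**Lemma B.3 (A Crude Bound).** *Let $n\ge3$, and let $\ell$ be square-root Lipschitz. Suppose that $\mathbb Ee^{\|x\|^2/A_0^2}\le2$ and $\mathbb Ee^{\ell(0,y)/M^2}\le2$. With probability at least $1-1/n$, every $f\in\mathcal F_L(B)$ satisfies*
$$\sqrt{R(f)}\le\sqrt{\widehat R(f)}+C\sqrt L\,(BA_0+M)\frac{\log^2n}{\sqrt n}.$$

*Proof.* Let $\Omega$ be the set where $\|x\|^2\le2A_0^2\log n$ and $\ell(0,y)\le2M^2\log n$. Its complement has probability at most $4/n^2$. Put $h_f(x,y)=\sqrt{\ell(f(x),y)}\,\mathbf 1_\Omega$.

Since $\sqrt{\ell(f(x),y)}\le\sqrt{\ell(0,y)}+B\|x\|$, these functions are bounded by $b=(BA_0+M)\sqrt{2\log n}$. The contraction inequality and Theorem B.1 give $\mathfrak R_n\le Cb\sqrt{L/n}$. By Cauchy–Schwarz, $R(f)-\mathbb Eh_f^2\le C(BA_0+M)^2/n$. The empirical mean of $h_f^2$ is at most $\widehat R(f)$. Now apply Theorem B.2. $\square$

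*Proof of Theorem 3.2.* Put $m=\lceil40/\varepsilon^2\rceil$.

**Step 1: Sampling the first layer.** Write $f\in\mathcal F_L(B)$ as $f(x)=B\,g(W_2(W_1x)_+)$, where all weight matrices have Frobenius norm at most one. The map $g$ consists of the remaining layers and is $1$-Lipschitz; it is the identity if $L=2$. By Cauchy–Schwarz,
$$W_2(W_1x)_+=\sum_j\pi_j\,a_j\,(w_j^\top x)_+$$
for a probability vector $\pi$ and vectors with $\|a_j\|,\|w_j\|\le1$.

Let $\theta$ consist of this representation together with indices $j_1,\dots,j_m$. Define $P_\theta=m^{-1/2}(w_{j_1},\dots,w_{j_m})$ and, for $\zeta\in\mathbb R^m$,
$$
f_\theta(s,\zeta)=B\,g\Big(W_2(W_1s)_++\frac1m\sum_{l=1}^ma_{j_l}\big[(w_{j_l}^\top s+\sqrt m\,\zeta_l)_+-(w_{j_l}^\top s)_+\big]\Big).
$$
Then $\|P_\theta\|_F\le1$, the function $f_\theta$ is $B$-Lipschitz in $\zeta$, and $|f_\theta(s,\zeta)|\le B(\|s\|+\|\zeta\|)$.

Draw the indices independently from $\pi$, and take $\zeta=P_\theta^\top u$. The argument of $g$ then has mean $W_2(W_1x)_+$ and total variance at most $\frac1m\sum_j\pi_j(w_j^\top u)^2$. Average this over the population and over the sample. For some choice of indices, the squared $L^2$ errors of $f_\theta(s,P_\theta^\top u)$ against $f(x)$ under these two measures sum to at most $B^2(\rho^2+\|U\|^2/n)/m$. On the event (3), the two $L^2$ errors therefore sum to at most
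$$B(\tau+\rho)\sqrt{10/m}\le\varepsilon B(\tau+\rho)/2.$$

Let $R_\theta=\mathbb E\,\ell(f_\theta(s,P_\theta^\top u),y)$. For $Z\in\mathbb R^{n\times m}$ with rows $Z_i$, define
$$F_\theta(Z)=\frac1B\Big[\sqrt{nR_\theta}-\Big(\sum_i\ell(f_\theta(s_i,Z_i),y_i)\Big)^{1/2}\Big].$$
The loss is square-root Lipschitz, so $F_\theta$ is $1$-Lipschitz, and on the event (3),
$$\sup_{f\in\mathcal F_L(B)}\Big(\sqrt{R(f)}-\sqrt{\widehat R(f)}\Big)\le\frac B{\sqrt n}\sup_\theta F_\theta(UP_\theta)+\frac\varepsilon2B(\tau+\rho).\tag{12}$$

**Step 2: Comparison.** The numbers $R_\theta$ are uniformly bounded. By continuity in the weights, the supremum may be restricted to a countable set of $\theta$. Condition on $(s_i,y_i)_{i\le n}$ and apply Theorem 3.4 with $\varepsilon/2$. With probability at least $1-1/n$, the right side of (12) is at most
$$\frac B{\sqrt n}\sup_\theta F_\theta(GQ_\theta^{1/2})+B\tau+\varepsilon B(\tau+\rho).\tag{13}$$

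**Step 3: The auxiliary networks.** Let $\omega\sim\mathcal N(0,I_m)$ be independent of $(s,y)$. Since $Q_\theta^{1/2}\omega$ has the law of $P_\theta^\top u$, the predictor $f_\theta(s,Q_\theta^{1/2}\omega)$ has risk $R_\theta$.

This predictor is a depth-$L$ network in the input $\tilde x=(s,\rho\omega)$. Each row of $\sqrt m\,Q_\theta^{1/2}$ has norm at most $\rho$. Summed over the first-layer units, the products of the incoming and outgoing norms are therefore at most $1+\sqrt2+1<4$. After rescaling each unit to balance these two norms, the network lies in $\mathcal F_L(4B)$.

Apply Lemma B.3 to the i.i.d. sample $((s_i,\rho G_i),y_i)$, with $A_0=C(A+\rho\sqrt m)$. Take $n_0$ large enough that $\sqrt m\le\log n$. With probability at least $1-1/n$, the first term of (13) is then at most $C\sqrt L\,(B(A+\rho)+M)\log^3n/\sqrt n$. The three failure probabilities sum to at most $3/n$. $\square$

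## C. Proof of Theorems 4.2 and 4.3(I)

Under Assumption 4.1, we have $\tau\to0$, $\rho=O(\tau)$ and $\log^3n=o(\tau\sqrt n)$. Apply Theorem 3.2 with $s=(z,0)$ and $B=b/\tau$. Since $\varepsilon$ is arbitrary, for every constant $b>0$,
$$R(f)\le b^2+o_P(1)\quad\text{uniformly over }f\in\mathcal F_L(b/\tau)\text{ with }\widehat R(f)=0.\tag{14}$$
It remains to construct interpolants.

**Lemma C.1 (Cost of Interpolation).** *Let $f_0$ be a fixed depth-$L$ network of $z$, let $v=\mathbb E(y-f_0(z))^2$, and let $\delta>0$. With probability tending to one, there is an interpolating network $f$, of width independent of $n$, such that*
$$\tau\|f\|\le\sqrt{v/(1-q)}+\delta.$$
*In the setting of Theorem 4.3, one can also ensure that $R(f)\ge v/(1-q)-\delta$.*

*Proof.* For large $n$, the rank of $\Sigma$ exceeds $n$, so $UU^\top$ is almost surely invertible. For $r\in\mathbb R^n$ independent of $U$, let $w(r)=U^\top(UU^\top)^{-1}r$. The law of $U$ is invariant under left multiplication by orthogonal matrices. Given $r$, the variable $\|w(r)\|^2$ therefore has the law of $\|r\|^2/\|\Pi u_1\|^2$, where $\Pi$ projects onto the orthogonal complement of $u_2,\dots,u_n$.

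Given $\Pi$, the variable $\|\Pi u_1\|^2$ has mean $\operatorname{tr}(\Pi\Sigma)\ge\operatorname{tr}\Sigma-\sum_{j\le n}\lambda_j$. Its variance is at most $2\|\Sigma\|\operatorname{tr}\Sigma=o((\operatorname{tr}\Sigma)^2)$. Hence
$$\tau^2\|w(r)\|^2\le\frac{1+o_P(1)}{1-q}\cdot\frac{\|r\|^2}{n}.\tag{15}$$
In the setting of Theorem 4.3, equality holds in (15), because $\operatorname{tr}(\Pi\Sigma)=(1-\frac{n-1}{p})\operatorname{tr}\Sigma$.

Let $r_i=y_i-f_0(z_i)$. For a constant $c>0$, let $r_i'=(-r_i-c)_+$, and define
$$f(z,u)=f_0(z)-c+\big(w(r)^\top u+c\big)_+-\big(w(r')^\top u\big)_+ .$$
This network interpolates, since $(r_i+c)_+-(-r_i-c)_+=r_i+c$. Put $v_c=\mathbb E(r_1')^2$, which tends to zero as $c\to\infty$. By (2), (15) and $\tau\to0$,
$$(\tau\|f\|)^{2/L}\le\Big(\frac v{1-q}\Big)^{1/L}+\Big(\frac{v_c}{1-q}\Big)^{1/L}+o_P(1).$$
Taking $c$ large proves the first claim.

In the isotropic case, $\rho^2=\tau^2n/p$. At a fresh point, $w(r)^\top u$ is a centered Gaussian independent of $(z,y)$, and its variance tends to $qv/(1-q)$ in probability. The risk of $f_0(z)+w(r)^\top u$ therefore tends to $v/(1-q)$. This predictor differs from $f$ by $(-w(r)^\top u-c)_+-(w(r')^\top u)_+$. The limiting $L^2$ norm of the difference is arbitrarily small for large $c$, which proves the second claim. $\square$

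*Proof of Theorem 4.2.* Shallow networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure [24, Theorem 1]. Applying this to the activation $(t+1)_+-t_+$ and using Remark 2.3, we can choose $f_0$ with $v$ arbitrarily close to $\sigma^2$. For large $n$, the network of Lemma C.1 fits in the given architecture. Hence
$$\tau\|\widehat f\|\le\frac{\sigma}{\sqrt{1-q}}+o_P(1).\tag{16}$$
The risk bound follows from (14). Finally, $R(\widehat f)-\sigma^2=\|\widehat f-f^*\|_{L^2}^2$. $\square$

*Proof of Theorem 4.3(I).* The upper bound is (14). By adding a constant to an approximation of $f^*$, we can give $v$ any value above $\sigma^2$. Choose $v$ with $v/(1-q)$ slightly below $b^2$, and apply Lemma C.1 with small $\delta$. $\square$

## D. Proof of Theorem 4.3(II)

The upper bound is Theorem 4.2. For the lower bound, we show that a network which fits the noise at nearly the least possible cost must be nearly linear in $u$.

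**Lemma D.1 (Rigidity).** *Let $h(a)=W_L(\cdots W_2(a)_+\cdots)_+$ with $\|W_l\|\le1$ for all $l$, and let $b=(W_L\cdots W_2)^\top$.*

(I) *For any $a,a'$, put $\Delta=h(a')-h(a)$ and $e=\|a'-a\|^2-\Delta^2\ge0$. Then $\|a'-a-\Delta b\|\le2L\sqrt e$.*

(II) *Let $t>0$ and $\eta\in(0,1)$. Suppose that $\pm(h(a\pm tb)-h(a))\ge(1-\eta)t$ for both signs. Then, whenever $\|\zeta\|\le\sqrt\eta\,t$,*
$$|h(a+\zeta)-h(a)-b^\top\zeta|\le8L^2\sqrt\eta\,\|\zeta\|.$$

*Proof.* Let $H_l(a)\ge0$ be the output of the $l$-th ReLU layer. Let $b_l=(W_L\cdots W_{l+1})^\top$, so that $b_1=b$ and $b_L=1$.

For (I), let $\iota_l$ and $o_l$ be the increments, from $a$ to $a'$, of the input and output of that layer. Thus $\iota_1=a'-a$, $\iota_{l+1}=W_{l+1}o_l$ and $\iota_L=\Delta$. Each coordinate of $o_l$ is the corresponding coordinate of $\iota_l$ times a number in $[0,1]$. The norms are nonincreasing along this chain, and
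$$
\|\iota_l-o_l\|^2\le\|\iota_l\|^2-\|o_l\|^2\le e,\qquad\|o_l-W_{l+1}^\top\iota_{l+1}\|^2\le\|o_l\|^2-\|\iota_{l+1}\|^2\le e.
$$
By backward induction, both $\iota_l$ and $o_l$ lie within $2L\sqrt e$ of $\Delta b_l$. This proves (I).

For (II), apply the last statement to the pairs $(a,a\pm tb)$, for which $e\le2\eta t^2$ and $|\Delta\mp t|\le\eta t$. For every $a'$ with $\|a'-a\|\le\sqrt\eta\,t$, we obtain
$$\|H_l(a\pm tb)-H_l(a')\mp tb_l\|\le4L\sqrt\eta\,t.$$
Both vectors $H_l(a\pm tb)$ are nonnegative. Hence the restriction of $b_l$ to the coordinates where $H_l(a')$ vanishes has norm at most $8L\sqrt\eta$. If $D_l$ is the diagonal indicator matrix of the other coordinates, this says that $\|D_lb_l-b_l\|\le8L\sqrt\eta$. Telescoping gives
$$\|D_1W_2^\top D_2\cdots D_{L-1}W_L^\top-b\|\le8L^2\sqrt\eta.$$
At almost every point $a'$ of the segment from $a$ to $a+\zeta$, the derivative of $h$ along the segment is the inner product of this matrix product with $\zeta$. Integrating proves (II). $\square$

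*Proof of Theorem 4.3(II).* We may assume that $\gamma\ge2$. The symbol $\mathfrak e$ denotes any quantity bounded by $\delta(\gamma)+o_P(1)$, for a function $\delta$ as in the theorem. It may change from line to line.

Let $B=\|\widehat f\|$. Rescale the layers so that $\widehat f(z,u)=h(W_zz+W_uu)$, with $h$ as in Lemma D.1 and $\|(W_z,W_u)\|_F=B$. By (16) and $\rho^2=\tau^2n/p$,
$$B\tau\le\sigma+\mathfrak e,\qquad\big(\mathbb E_u\|W_uu\|^2\big)^{1/2}\le B\rho\le\mathfrak e.$$

By Theorem B.1, networks of $z$ with norm $O(1/\tau)$ have expected Rademacher complexity $O((\operatorname{tr}\Sigma)^{-1/2})\to0$. By symmetrization and contraction, the empirical means of $|g(z)-f^*(z)|$ and of $g(z)\mathbf 1\{\pm\xi>t\}$ converge to their expectations uniformly over such networks $g$, for each fixed $t$. This applies to $\bar f(z)=h(W_zz)$. It also applies to $h(W_zz\pm tb)$, because $z$ has a constant coordinate.

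**Step 1: The training increments are nearly extremal.** By Theorem 4.2,
$$\|\bar f-f^*\|_{L^2}\le\|\widehat f-f^*\|_{L^2}+B\rho\le\mathfrak e.$$
Let $\Delta_i=y_i-\bar f(z_i)$, which equals $h(W_zz_i+W_uu_i)-h(W_zz_i)$ by interpolation. Uniform convergence gives $\frac1n\sum_i|\Delta_i-\xi_i|\le\mathfrak e$.

For every $K>0$, we have $\Delta_i^2\ge\min\{\xi_i^2,K^2\}-2K|\Delta_i-\xi_i|$. Letting $K$ grow slowly with $\gamma$, and using (3), we obtain with probability tending to one
$$\sigma^2-\mathfrak e\le\frac1n\sum_i\Delta_i^2\le\frac1n\sum_i\|W_uu_i\|^2\le B^2(\tau+2\rho)^2\le\sigma^2+\mathfrak e.$$
Lemma D.1(I) now gives
$$\frac1n\sum_i\|W_uu_i-\Delta_ib\|^2\le\mathfrak e.\tag{17}$$
Since $\sigma>0$, the last two displays imply $\|b\|\ge1-\mathfrak e$, and then $\frac1n\sum_i(b^\top W_uu_i)^2\ge\sigma^2-\mathfrak e$. This average is at most $\|W_u^\top b\|^2(\tau+2\rho)^2$, so
$$\tau\|W_u^\top b\|\ge\sigma-\mathfrak e.\tag{18}$$

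**Step 2: Transfer to the population.** The variable $\xi$ is centered and nonzero, so there is $t>0$ such that both events $\{\pm\xi>t\}$ have positive probability. Define
$$\chi_\pm(z)=t\mp\big(h(W_zz\pm tb)-h(W_zz)\big)\ge0.$$
If $\pm\xi_i>t$, the $1$-Lipschitz property of $h$ gives
$$\chi_\pm(z_i)\le\big|h(W_zz_i+\xi_ib)-h(W_zz_i)-\xi_i\big|\le\|W_uu_i-\Delta_ib\|+2|\Delta_i-\xi_i|.$$
By (17), it follows that $\frac1n\sum_i\chi_\pm(z_i)\mathbf 1\{\pm\xi_i>t\}\le\mathfrak e$. Uniform convergence and the independence of $\xi$ and $z$ then yield $\mathbb E_z\chi_\pm(z)\le\mathfrak e$.

**Step 3: The variance term.** Let $\eta=\eta(\gamma)$ tend to zero slowly enough. By Markov's inequality, a fresh point satisfies $\chi_\pm(z)\le\eta t$ and $\|W_uu\|\le\sqrt\eta\,t$ outside an event of probability $\mathfrak e$.

At such points, Lemma D.1(II) bounds $|\widehat f(z,u)-\bar f(z)-b^\top W_uu|$ by $8L^2\sqrt\eta\,\|W_uu\|$. At all other points it is at most $2\|W_uu\|$. Since $\mathbb E_u\|W_uu\|^4\le3B^4\rho^4$, Cauchy–Schwarz gives
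$$\|\widehat f-\bar f-b^\top W_uu\|_{L^2}\le\mathfrak e\,B\rho.$$
The variable $b^\top W_uu$ is orthogonal to every function of $z$, and its $L^2$ norm is $\rho\|W_u^\top b\|$. With (18), we conclude that
$$\|\widehat f-f^*\|_{L^2}\ge\rho\|W_u^\top b\|-\mathfrak e\,B\rho\ge\sqrt{n/p}\,(\sigma-\mathfrak e).$$
Since $R(\widehat f)-\sigma^2=\|\widehat f-f^*\|_{L^2}^2$ and $p/n\to\gamma$, this proves the lower bound. $\square$
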